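# On the regularity needed for root-N goodness-of-fit testing of volatility in McKean–Vlasov models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heidari and Podolskij estimate the distance between the squared volatility of $N$ i.i.d. McKean–Vlasov particles and a linear specification at rate $N^{-1/2}$, under a differentiability condition in the measure argument. We determine how far this condition can be relaxed among specifications that are $W_p$-Lipschitz and have Hölder smoothness $s$ in the sense of Lions, where $p,s\in[1,2]$. We assume bounded elliptic volatilities, a non-degenerate Gram matrix, and an unknown initial law with a Gaussian lower bound and tails of order $q>8$.

The minimax rate for the worst specification is then $N^{-\max(1/(2p),\,s/4)}$ times an explicit power of $\log N$. It equals $N^{-1/2}$ if and only if $p=1$ or $s=2$. If the initial law also satisfies a Poincaré inequality, the rate is $N^{-1/2}$ except at $(p,s)=(2,1)$, where it is $\sqrt{\log N/N}$. The lower bounds use specifications that do not depend on $N$, and they hold under continuous observation. The statistic of Heidari and Podolskij attains them, for estimation when $N\Delta_n^2\to0$, and for testing when the sampling step $\Delta_n$ is at most of the order of the squared rate.

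*Keywords:* goodness-of-fit testing, Lions derivative, McKean–Vlasov diffusions, minimax lower bounds, Wasserstein distance.

*AMS subject classifications:* 62C20, 62G10, 62M02, 60H10.

## 1 Introduction

A volatility specification for a McKean–Vlasov equation involves the law of the solution, and this law is not observed. Even if the volatility along every path is known exactly, checking the specification requires an estimate of a functional of an unknown measure. This paper determines the cost of that step.

We consider $N$ independent solutions of

$$dX^i_t=b(X^i_t,\mu_t)\,dt+a(X^i_t,\mu_t)\,dW^i_t,\qquad \mu_t=\mathrm{Law}(X_t^i),\quad t\in[0,T],\tag{1.1}$$

observed at times $t_j=j\Delta_n$, where $\Delta_n=T/n$. Given functions $a_1,\dots,a_d$, Heidari and Podolskij [HP] test whether

$$L=\min_{\lambda\in\mathbb R^d}\int_0^T\!\!\int\Big(a^2(x,\mu_t)-\sum_{k=1}^d\lambda_ka_k^2(x,\mu_t)\Big)^2\mu_t(dx)\,dt\tag{1.2}$$

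vanishes. They estimate $L$ at rate $N^{-1/2}$ when $N\Delta_n^2\to0$. Their first two assumptions concern the initial law and the usual $W_2$-Lipschitz and ellipticity conditions. Their third asks for a functional derivative with several uniform bounds.

One might expect the third assumption to be dispensable, since the state space is one-dimensional, the densities are positive, and $L$ is an average over time. We show that it is not. It implies both $W_1$-Lipschitz continuity and smoothness of order two in the sense of Lions. For bounded volatilities, either property alone gives the root-$N$ rate. If both are weakened, however slightly, there is a specification for which every procedure loses a power of $N$.

For instance, let $\check\mu$ be the reflection of $\mu$ in the origin, and take $d=1$ and

$$a_1(x,\mu)=1+\big(\tfrac14\wedge W_2(\mu,\check\mu)\big)\sin(2\pi x).\tag{1.3}$$

Under the first two assumptions of [HP], no test of this specification has a separation rate better than $N^{-1/4-o(1)}$.

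Distances of the form (1.2) were used for classical diffusions in [DP], and rate-optimal volatility tests for a single path appear in [Bu, BR]. Recent work on particle systems includes tests for the drift [PW] and estimation of a diffusion interaction function [APP]. Root-$N$ limit theorems for functionals of empirical measures are proved in [JT] under conditions on the linear functional derivative. We are not aware of earlier minimax bounds for (1.2) in terms of regularity in the measure argument.

Our arguments build on two known ideas. First, gaps in the support slow the Wasserstein convergence of empirical measures [FG, BL], and this effect can survive Gaussian smoothing [BJPR]. Those results concern recovery of the whole measure, whereas we need a lower bound for one fixed scalar functional of prescribed smoothness. Second, smoothness thresholds for root-$N$ estimation are known in Gaussian shift models, where hard functionals are built on packings [Ne, KZ]. Our lower bound under a Poincaré inequality adapts that idea.

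Section 2 states the assumptions and Section 3 defines the statistic and the risks. Section 4 contains the results, which are proved in Section 5.

### Notation

We write $\mathcal P_2$ for the probability measures on $\mathbb R$ with finite second moment, $W_p$ for the Wasserstein distances, and $\gamma_t=\mathcal N(0,t)$. The empirical measure of the particles is $\mu_t^N$. For a random variable, $\|\cdot\|_r$ is the $L^r$ norm. A functional $\Phi$ on $\mathcal P_2$ is identified with its lift $\Phi(\xi)=\Phi(\mathrm{Law}\,\xi)$ on $\mathbb H=L^2([0,1])$. Positive constants $c,C$ may depend on $T,d$ and the parameters fixed in Section 2, but not on $N$, $n$ or the model.

## 2 Assumptions

Fix $q>8$, $K\ge1$ and $p,s\in[1,2]$.

**Assumption 1.** The law $\mu_0$ has a density bounded below by $K^{-1}e^{-Kx^2}$, and $\mu_0(|x|>r)\le Kr^{-q}$ for all $r>0$.

**Assumption 2.** The functions $a$ and $b$ are $K$-Lipschitz for $|x-y|+W_2(\mu,\nu)$. They are $C^2$ in $x$, with second derivatives bounded by $K$. Moreover $|b(0,\delta_0)|\le K$ and $K^{-1}\le a\le K$.

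These are uniform versions of the first two assumptions of [HP], with two changes. We control only one tail exponent, and we require $a$ to be bounded. All models in our lower bounds also satisfy the first two assumptions of [HP].

**Definition 1.** A bounded functional $\Phi$ belongs to $\mathcal C^{p,s}(K)$ if $|\Phi(\mu)-\Phi(\nu)|\le KW_p(\mu,\nu)$ and, for each $\xi\in\mathbb H$, there is $D(\xi)\in\mathbb H$ such that

$$|\Phi(\xi+\zeta)-\Phi(\xi)-\langle D(\xi),\zeta\rangle|\le K\|\zeta\|_2^s\qquad\text{for all }\zeta\in\mathbb H.\tag{2.1}$$

For $s=1$, condition (2.1) holds with $D=0$. For $s>1$, it is the Taylor form of $(s-1)$-Hölder continuity of the Lions derivative. Up to the value of $K$, the class grows as $p$ increases or $s$ decreases.

**Assumption 3.** Each $a_k$ satisfies the conditions on $a$ in Assumption 2, and $a_k(x,\cdot)\in\mathcal C^{p,s}(K)$ for all $x$.

**Remark 2.1.** The corner $(p,s)=(2,1)$ adds nothing to $W_2$-Lipschitz continuity. The third assumption of [HP] implies the opposite corner $(1,2)$. Indeed, their bound on $\partial_y\partial_\mu a_k$ gives $W_1$-Lipschitz continuity. The Lipschitz continuity of this derivative in $y$ and $\mu$ gives (2.1) with $s=2$ and $D(\xi)=\partial_y\partial_\mu a_k(x,\xi,\mathrm{Law}\,\xi)$.

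## 3 Testing a parametric specification of the volatility

Put $A=(a_1^2,\dots,a_d^2)^\top$. Let $\mathcal B$, $\Gamma$ and $\Lambda$ be the integrals of $a^4$, $a^2A$ and $AA^\top$ against $\mu_t(dx)\,dt$. When $\Lambda$ is invertible, $L=\mathcal B-\Gamma^\top\Lambda^{-1}\Gamma$.

For arrays indexed by $1\le i\le N$ and $0\le j<n$, set $\langle u,v\rangle_N=\frac{\Delta_n}N\sum_{i,j}u_{ij}v_{ij}$, with norm $\|\cdot\|_N$. Define

$$Y_{ij}=\Delta_n^{-1}(X^i_{t_{j+1}}-X^i_{t_j})^2,\qquad \widehat A_{ij}=A(X^i_{t_j},\mu^N_{t_j}).$$

With the time index starting at zero, the statistic of [HP] is

$$\widehat S^N=\tfrac13\|Y\|_N^2-\widehat\Gamma^\top\widehat\Lambda^{-1}\widehat\Gamma,\qquad \widehat\Gamma=\langle Y,\widehat A\rangle_N,\quad\widehat\Lambda=\langle\widehat A,\widehat A^\top\rangle_N.$$

We set it to zero if $\widehat\Lambda$ is singular.

For a given specification, let $\mathcal M$ be the set of models $(b,a,\mu_0)$ that satisfy Assumptions 1 and 2 and $\Lambda\succeq K^{-1}I$. Let $\mathcal M_P\subset\mathcal M$ consist of those for which

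$$\mathrm{Var}_{\mu_0}(f)\le K\int (f')^2d\mu_0\qquad\text{for all locally Lipschitz } f.\tag{3.1}$$

The risk of a test $\varphi$ over a class $\mathcal K$, at separation $\rho$, is

$$\mathcal R(\varphi,\rho,\mathcal K)=\sup_{\mathcal K,\ L=0}\mathbb E[\varphi]+\sup_{\mathcal K,\ \sqrt L\ge\rho}\mathbb E[1-\varphi].$$

## 4 Main results

Define

$$\varepsilon_N(p)=N^{-\frac1{2p}}(\log N)^{\frac12-\frac q{4p}},\qquad r_N=N^{-1/2}\vee\min\{\varepsilon_N(p),\ \varepsilon_N(2)^s\}.$$

Let $\bar r_N=\sqrt{\log N/N}$ if $(p,s)=(2,1)$, and $\bar r_N=N^{-1/2}$ otherwise. Throughout, $(\mathcal K,v_N)$ stands for either $(\mathcal M,r_N)$ or $(\mathcal M_P,\bar r_N)$.

The lower bounds use $d=1$ and specifications of the form

$$a_1(x,\mu)=1+(\vartheta+\Phi(\mu))\sin(2\pi x),\qquad|\Phi|\le\tfrac14,\quad\vartheta\in\{0,\tfrac14\}.\tag{4.1}$$

**Theorem 4.1.** *Let $K\ge K_0(T,q,p,s)$. For each choice of $(\mathcal K,v_N)$ there is a functional $\Phi$, independent of $N$, such that (4.1) satisfies Assumption 3 and the following holds. For every $\epsilon\in(0,1)$ there is $c_\epsilon>0$ such that, for all large $N$:*

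*(i) if $\vartheta=0$, every test $\varphi$ has $\mathcal R(\varphi,c_\epsilon v_N,\mathcal K)\ge1-\epsilon$;*

*(ii) if $\vartheta=\frac14$, every estimator $\widetilde L$ has $\sup_{\mathcal K}\mathbb P(|\widetilde L-L|\ge c_\epsilon v_N)\ge(1-\epsilon)/2$.*

*The procedures may use the complete paths $(X^i_t)_{t\le T}$, $i\le N$.*

The loss of a power of $N$ persists at a single null model with exponential moments.

**Theorem 4.2.** *Let $p>1$, $s<2$ and $\kappa=\max(\frac1{2p},\frac s4)$, so that $\kappa<\frac12$. Let $K$ be large enough, and take $a\equiv1$, $b\equiv0$. There are a specification satisfying Assumption 3 and initial laws $\nu,\nu_N$ with the following properties for large $N$.*

- *The laws have a common Gaussian lower bound and uniformly bounded integrals of $e^{|x|/2}$.*
- *Under $\nu$ we have $L=0$, and under $\nu_N$ we have $\sqrt L\ge N^{-\kappa}e^{-C\sqrt{\log N}}$.*
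- *The total variation distance between the two laws of the $N$ paths tends to zero.*

The matching upper bound rests on an estimate for plug-in functionals.

**Proposition 4.3.** *Uniformly over the models in $\mathcal K$, $t\in[0,T]$ and $\Phi\in\mathcal C^{p,s}(K)$,*

$$\|\Phi(\mu^N_t)-\Phi(\mu_t)\|_2\le Cv_N\qquad\text{for all large }N.$$

**Theorem 4.4.** *For every specification satisfying Assumption 3, uniformly over $\mathcal K$ as $N,n\to\infty$,*

$$\widehat S^N-L=O_{\mathbb P}\big(v_N\sqrt L+v_N^2+\Delta_n\big).$$

**Corollary 4.5.** *Let $K\ge K_0$, and consider the worst case over specifications satisfying Assumption 3.*

*(i) If $\Delta_n=O(v_N)$, in particular if $N\Delta_n^2\to0$, the minimax rate in probability for estimating $L$ over $\mathcal K$ is $v_N$. It is attained by $\widehat S^N$.*

*(ii) If $\Delta_n=O(v_N^2)$, the minimax separation rate over $\mathcal K$ is $v_N$. It is attained by rejecting when $\widehat S^N>C(v_N^2+\Delta_n)$, where $C$ depends on the class and on the prescribed risk.*

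*These rates are of order $N^{-1/2}$ over $\mathcal M$ if and only if $p=1$ or $s=2$, and over $\mathcal M_P$ if and only if $(p,s)\ne(2,1)$.*

**Remark 4.6** (Behaviour under the null). If $L=0$ and $N\Delta_n^2\to0$, Theorem 4.4 gives $\sqrt N\,\widehat S^N\to0$ in probability. For the models considered here, the variance $\tau^2$ in [HP, Corollary 4.3] therefore vanishes under the null, and that corollary does not justify a normal critical value. This is why we use a deterministic threshold.

**Remark 4.7** (Local alternatives). The local alternatives of [HP] have $\sqrt L\asymp N^{-1/4}$. Suppose that $N\Delta_n^2\to0$. Then $r_N^2+\Delta_n=o(N^{-1/2})$ even at $(p,s)=(2,1)$. Within $\mathcal M$, the threshold test thus detects such alternatives with power tending to one, without any differentiability in $\mu$. Theorem 4.2 shows that the exponent $1/4$ cannot be improved in this generality.

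**Remark 4.8** (Scope). The rates are worst-case over specifications, and a particular specification may be easier. We make no optimality claim for the test when $\Delta_n\gg v_N^2$.

## 5 Proofs

We first collect the properties of the flow $(\mu_t)$ needed for the upper bounds.

**Lemma 5.1.** *Under Assumptions 1 and 2, the following hold for $t,u\in[0,T]$.*

*(i) The law $\mu_t$ satisfies Assumption 1 with a constant $C$ in place of $K$.*

*(ii) $W_2(\mu_t,\mu_u)\le C|\sqrt t-\sqrt u|$.*

*(iii) If $\mu_0$ satisfies (3.1), so does $\mu_t$, with constant $C$.*

*Proof.* Regard $a(x,\mu_t)$ and $b(x,\mu_t)$ as time-dependent coefficients, with transition operators $P_{u,t}$. The stochastic flow consists of $C^1$ diffeomorphisms, so $\mu_t$ has a density. The inequalities in (i) and (iii) can be checked on smooth test functions and pass to weak limits. In proving them we may therefore mollify these coefficients.

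(i) The standard bound $\mathbb E[|X_t|^{2q}\mid X_0]\le C(1+|X_0|)^{2q}$ gives

$$\mathbb P(|X_t|>r)\le\mathbb E\big[1\wedge Cr^{-2q}(1+|X_0|)^{2q}\big]\le Cr^{-q}.$$

Let $g_t(x)=K^{-1}\exp(-\theta_t(1+x^2))$ with $\theta_t=Ke^{C_1t}$. For large $C_1$,

$$\tfrac12(a^2g_t)''-(bg_t)'\ge-C_1\theta_t(1+x^2)g_t=\partial_tg_t,$$

because the term that is quadratic in $\theta_t$ is nonnegative. For $0\le f\in C_c^\infty$, the map $u\mapsto\int g_uP_{u,t}f\,dx$ is thus nonincreasing. Hence $\int fg_t\,dx\le\int g_0P_{0,t}f\,dx\le\int f\,d\mu_t$.

(ii) The process $(X_{tv})_{v\in[0,1]}$ solves the McKean–Vlasov equation with coefficients $(tb,\sqrt t\,a)$. Solve this equation for $t$ and for $u$, with the same initial value and Brownian motion. By Gronwall's lemma, the $L^2$ distance between the solutions at $v=1$ is at most $C(|t-u|+|\sqrt t-\sqrt u|)$.

(iii) The derivative of the stochastic flow has a bounded second moment. The Cauchy–Schwarz inequality gives $(\partial_xP_{u,t}f)^2\le CP_{u,t}[(f')^2]$. Insert this bound and (3.1) in

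$$\mathrm{Var}\,f(X_t)=\mathrm{Var}_{\mu_0}(P_{0,t}f)+\int_0^t\mathbb E\big[a^2(X_u,\mu_u)(\partial_xP_{u,t}f)^2(X_u)\big]du.\qquad\square$$

### 5.1 Proof of Theorems 4.1 and 4.2

We take $a\equiv1$ and $b\equiv0$, so that $\mu_t=\mu_0*\gamma_t$. If $\Phi\in\mathcal C^{p,s}(C)$ and $K$ is large, then (4.1) satisfies Assumption 3 and $\Lambda\ge T/16\ge K^{-1}$.

**Step 1: a reduction.** Suppose that $\mathcal N_0$ and $\mathcal N_1$ are finite families of initial laws, allowed in $\mathcal K$, with the following properties.

- (a) All these laws have the same image in $\mathbb R/\mathbb Z$, and this image is symmetric.
- (b) $\Phi(\nu*\gamma_t)=0$ for $\nu\in\mathcal N_0$ and $t\in[0,T]$.
- (c) $\Phi(\nu*\gamma_t)\ge\rho\,1_{[T/2,T]}(t)$ for $\nu\in\mathcal N_1$ and $t\in[0,T]$.
- (d) The uniform mixtures of $\nu^{\otimes N}$ over the two families are at total variation distance at most $\epsilon$.

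We claim that both parts of Theorem 4.1 then hold with $c\rho$ in place of $c_\epsilon v_N$.

By (a), the moments $M_k(t)=\mathbb E\sin^k(2\pi X_t)$ are the same for all these laws and vanish for odd $k$. Also $M_2(t)\ge\frac12(1-e^{-8\pi^2t})$. With $y_t=(\vartheta+\Phi(\mu_t))^2\in[0,\frac14]$, we have

$$L=T-\frac{\Gamma^2}{\Lambda},\qquad\Gamma=\int_0^T(1+M_2y_t)\,dt,\qquad\Lambda=\int_0^T(1+6M_2y_t+M_4y_t^2)\,dt.$$

For any function $y$ with values in $[0,\frac14]$, the ratio $\lambda=\Gamma/\Lambda$ is at least $16/41>1/3$. The derivative of $L$ in a direction $\dot y\ge0$ is therefore at least

$$2\lambda(3\lambda-1)\int_0^TM_2\dot y_t\,dt\ge c\int_{T/2}^T\dot y_t\,dt.$$

For $\vartheta=0$, it follows that $L=0$ on $\mathcal N_0$ and $L\ge c\rho^2$ on $\mathcal N_1$. For $\vartheta=\frac14$, the distance takes a single value $L_0$ on $\mathcal N_0$, and $L\ge L_0+c\rho$ on $\mathcal N_1$.

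The paths are obtained from their initial values by a fixed Markov kernel. Thus (d) also holds for the path laws, and Le Cam's testing inequality proves the claim.

**Step 2: the class $\mathcal M$ with $p>1$ and $s<2$, and Theorem 4.2.** Put $w(R)=R^{-q}$ for Theorem 4.1, and $w(R)=e^{-R}$ for Theorem 4.2. Define the probability measure

$$\sigma=w_0\delta_0+\sum_{l\ge1}w(4^l)(\delta_{4^l}+\delta_{-4^l}),$$

where $w_0\ge\frac12$. Let $R_j$ be the smallest power of $4$ that is at least $B\sqrt j$, with $B\ge4$ to be chosen. Set

$$h_j=16^{-j}\sqrt{w(R_j)},\qquad\sigma_j=\sigma+h_j(\delta_{R_j}-\delta_0),\qquad\omega_j(r)=R_jh_j^{1/r}.$$

We have $h_{j+1}\le h_j/16$, and $R_j/R_i\le4\sqrt{1+j-i}$ for $i\le j$. Hence, for $r\in[1,2]$, the sequence $\omega_j(r)$ is bounded and

$$\sum_{i\le j}\omega_i(r)^{-1}\le C\omega_j(r)^{-1}.\tag{5.1}$$

Choose smooth functions $\chi,\psi:\mathbb R\to[0,1]$ as follows. The function $\chi$ vanishes on $(-\infty,\frac12]$ and equals one on $[\frac23,\infty)$. The function $\psi$ equals one on $[\frac12,\frac23]$ and is supported in $[\frac13,\frac34]$. Define

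$$m_j(\mu)=\int\chi(x/R_j)\,\mu(dx)-\sigma([R_j,\infty)),\qquad e_j(\mu)=\int\psi^2(x/R_j)\,\mu(dx).$$

These measure the excess mass beyond the gap $(R_j/4,R_j)$ and the mass inside it.

Every atom of $\sigma$ is at distance at least $R_j/12$ from $[R_j/3,3R_j/4]$. Since $j\le R_j^2/B^2$ and $w(R)\ge ce^{-R}$, we can fix $B$ so large that

$$2\exp\Big(-\frac{R_j^2}{288(1+T)}\Big)\le \frac{h_j}{16}\qquad\text{for all }j.$$

If $\sigma'$ is a probability measure carried by the atoms of $\sigma$, and $\mu=\sigma'*\gamma_{1+t}$ with $t\le T$, this yields

$$\big|m_j(\mu)-(\sigma'-\sigma)([R_j,\infty))\big|\le h_j/16,\qquad e_j(\mu)\le h_j/16.\tag{5.2}$$

Let $G:\mathbb R^2\to[0,1]$ be smooth, equal to one on $[-\frac18,\frac18]^2$ and supported in $[-\frac14,\frac14]^2$. Put

$$U_j=G\Big(\frac{m_j}{h_j},\frac{e_j}{h_j}\Big),\qquad V_j=G\Big(\frac{m_j}{h_j}-1,\frac{e_j}{h_j}\Big),\qquad\Phi_j=V_j\prod_{i<j}U_i.$$

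Since $U_jV_j=0$, at most one $\Phi_j$ is nonzero at any measure. Our functional is

$$\Phi=c_0\sum_{j\ge1}\rho_j\Phi_j,\qquad\rho_j=\min\{\omega_j(p),\omega_j(2)^s\},$$

where $c_0>0$ is chosen so that $\Phi\le\frac14$.

*Regularity of $\Phi$.* Denote derivatives along a line $u\mapsto\xi+u\zeta$ in $\mathbb H$ by dots. We have $|\chi'|+|(\psi^2)'|\le C\psi$, and the exponent conjugate to $r\in\{p,2\}$ is at least two. Hölder's inequality therefore gives

$$|\dot m_j|+|\dot e_j|\le CR_j^{-1}e_j^{1-1/r}\|\zeta\|_r,\qquad|\ddot m_j|+|\ddot e_j|\le CR_j^{-2}\|\zeta\|_2^2.$$

On the supports of $U_j$ and $V_j$ we have $e_j\le h_j$. By the chain rule, their first derivatives are at most $C\|\zeta\|_r/\omega_j(r)$, and their second derivatives are at most $C\|\zeta\|_2^2/\omega_j(2)^2$. By the product rule and (5.1), the same bounds hold for $\Phi_j$.

Thus $\rho_j\Phi_j$ is $C$-Lipschitz for $W_p$. With $z=\|\zeta\|_2/\omega_j(2)$, its first-order Taylor remainder is at most

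$$C\rho_j\min(z,z^2)\le C\rho_jz^s\le C\|\zeta\|_2^s.$$

Each $\Phi_j$ is nonnegative, so its derivative vanishes wherever $\Phi_j$ does. At most two indices therefore contribute to an increment or a Taylor remainder of $\Phi$. This proves $\Phi\in\mathcal C^{p,s}(C)$.

*The two hypotheses.* Take $\mathcal N_0=\{\sigma*\gamma_1\}$ and $\mathcal N_1=\{\sigma_j*\gamma_1\}$. All atoms are integers, which gives (a). By (5.2), every $V_i$ vanishes along the first flow, which gives (b). Along the second flow, (5.2) and $h_j\le h_i/16$ show that $U_i=1$ for $i<j$ and that $V_j=1$. Hence (c) holds with $\rho=c_0\rho_j$.

The chi-square divergence of $\sigma_j$ from $\sigma$ is

$$h_j^2\big(w(R_j)^{-1}+w_0^{-1}\big)\le2\cdot256^{-j}.$$

So the squared distance in (d) is at most $\exp(2N\,256^{-j})-1$.

For large $j$ we have $h_j\le w(R_j)$. Both initial laws then satisfy Assumption 1 uniformly. When $w(R)=e^{-R}$, they also satisfy the exponential moment bound of Theorem 4.2.

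For Theorem 4.1, take the smallest $j$ with $256^j\ge C_\epsilon N$. Then $R_j\asymp\sqrt{\log N}$ and $h_j\asymp N^{-1/2}(\log N)^{-q/4}$, so $\rho_j\asymp r_N$.

For Theorem 4.2, take $\vartheta=0$ and $256^j\asymp N\log N$. The distance in (d) then tends to zero, and $\rho_j\ge N^{-\kappa}e^{-C\sqrt{\log N}}$.

In the case $w(R)=R^{-q}$, we may also move all atoms outside $[-R_j,R_j]$ to the nearer endpoint under both hypotheses, keeping $\Phi$ unchanged. For $R_i>R_j$ we then have $m_i\le h_i/16$, so $V_i$ still vanishes. The other verifications are unaffected. The initial laws become finite Gaussian mixtures, and so have moments of all orders.

*The explicit example.* For $s=1$ one can instead use $\Phi(\mu)=\frac14\wedge W_p(\mu,\check\mu)$, which vanishes along the first flow. Along the second flow, the tail bound behind (5.2) gives

$$\mu([3R_j/4,\infty))-\check\mu((R_j/3,\infty))\ge h_j/2.$$

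Every coupling of $\mu$ and $\check\mu$ thus moves mass $h_j/2$ by at least $R_j/3$, and $\Phi\ge c\,\omega_j(p)$. This proves the claim made about (1.3).

**Step 3: the rate $N^{-1/2}$.** Let $\varrho(x)=\frac12e^{-|x|}$. Choose a smooth nonzero $g_0\ge0$ supported in $[0,1]$, and set

$$g(x)=g_0(x)-3g_0(x-1)+3g_0(x-2)-g_0(x-3).$$

Scale $g_0$ so that $|g|\le e^{-4}/4$. The function $g$ has zero periodisation, and its moments of orders $0$, $1$ and $2$ vanish.

The density $\varrho$ has Poincaré constant $4$. Every probability density between $\varrho/2$ and $3\varrho/2$ therefore has Poincaré constant at most $12$. For large $K$, such a density defines a model in $\mathcal M_P\subset\mathcal M$.

The functional $\Phi(\mu)=\frac14\sin\big(\int\sin(\pi x)\,\mu(dx)\big)$ belongs to $\mathcal C^{1,2}(C)$, and hence to every $\mathcal C^{p,s}(C)$. Take $\mathcal N_0=\{\varrho\}$ and $\mathcal N_1=\{\varrho+hg\}$, with $h=c_\epsilon N^{-1/2}$. The inner integral vanishes along the first flow. Along the second it equals

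$$8he^{-\pi^2t/2}\int\sin(\pi x)g_0(x)\,dx\asymp h.$$

The chi-square divergence is $O(h^2)$, so (a)–(d) hold with $\rho\asymp N^{-1/2}$. This settles every case in which $v_N\asymp N^{-1/2}$.

**Step 4: the class $\mathcal M_P$ with $(p,s)=(2,1)$.** Keep $\varrho$ and $g$, and let $B\ge5$ be a new large integer. For finitely supported sequences $\theta$ with $|\theta_l|\le e^{-Bl/2}$, put

$$\varrho_\theta=\varrho+\sum_{l\ge1}\theta_le^{-Bl/2}g(\cdot-Bl),\qquad\mu^\theta_t=\varrho_\theta*\gamma_t.$$

These densities lie between $\varrho/2$ and $3\varrho/2$ and satisfy (a). With $|\theta|$ the Euclidean norm,

$$\int(\varrho_\theta-\varrho)^2/\varrho\le\tfrac12e^{-4}|\theta|^2\le|\theta|^2/100.\tag{5.3}$$

We first show that

$$W_2(\mu_t^\theta,\mu_u^{\theta'})\ge c|\theta-\theta'|\qquad\text{for }t\in[T/2,T],\ u\in[0,T].\tag{5.4}$$

Let $z=\theta-\theta'$ and $f=\sum_lz_le^{Bl/2}g(\cdot-Bl)$. Then $|f''|\le C$. The density of $\mu_t^\theta$ is at most $Ce^{-|x|}$, so $\|f'\|_{L^2(\mu_t^\theta)}\le C|z|$.

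Set $k_t(y)=\int g(x-y)(g*\gamma_t)(x)\,dx$. We have $k_t(0)\ge k_T(0)>0$, and $|k_t(y)|\le Ce^{-(|y|-4)^2/(2T)}$ for $|y|\ge5$. For large $B$ the diagonal terms dominate, and

$$\int f\,d(\mu_t^\theta-\mu_t^{\theta'})=\sum_{l,l'}z_lz_{l'}e^{B(l-l')/2}k_t(B(l-l'))\ge c|z|^2.$$

Write $W=W_2(\mu_t^\theta,\mu_t^{\theta'})$. Taylor's formula under an optimal coupling bounds the left side by $C|z|W+CW^2$. Thus $W\ge c|z|$, which is (5.4) for $u=t$.

Every $\mu_t^\theta$ has second moment $2+t$, so $W_2(\mu_t^\theta,\mu_u^{\theta'})\ge c|t-u|$. For $t\ge T/2$ we also have $W_2(\mu_t^{\theta'},\mu_u^{\theta'})\le|\sqrt t-\sqrt u|\le C|t-u|$. The triangle inequality gives $W\le CW_2(\mu_t^\theta,\mu_u^{\theta'})$, and (5.4) follows.

We now use random coding, in the manner of the soft covering lemma [Wy]. For each $j$, draw two independent lists $\Theta_j^0,\Theta_j^1$ of $J=\lceil e^{j/32}\rceil$ independent uniform words from $\{\pm e^{-Bj/2}\}^j$, padded with zeros.

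By Hoeffding's inequality, with probability at least $1-J^2e^{-j/8}$, every word in one list differs from every word in the other in at least $j/4$ coordinates. This probability tends to one.

For samples of size $\lfloor e^{Bj}\rfloor$, (5.3) shows that each word has a likelihood ratio with second moment at most $e^{j/100}$ under $\varrho$. The two lists are independent and identically distributed. The expected total variation distance between their mixtures is therefore at most $(2e^{j/100}/J)^{1/2}$, which tends to zero.

For all $j\ge j_0$ we can thus fix lists that have the separation property and whose mixtures are at a distance tending to zero. For $\theta\in\Theta_j^1$ and $\theta'\in\Theta_i^0$ with any $i\ge j_0$, we then have

$$|\theta-\theta'|\ge\tfrac12\sqrt j\,e^{-Bj/2}.\tag{5.5}$$

For $i=j$ this follows from the separation property. For $i\ne j$, each of the first $j$ coordinates differs by at least $\frac12e^{-Bj/2}$.

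Define

$$\Phi(\mu)=\tfrac14\wedge\inf\big\{W_2(\mu,\mu_u^{\theta'}):\ u\in[0,T],\ \theta'\in\textstyle\bigcup_{i\ge j_0}\Theta_i^0\big\}.$$

This functional belongs to $\mathcal C^{2,1}(1)$. Given $N$, use the two lists with $j=\lceil B^{-1}\log N\rceil$. Properties (a), (b) and (d) hold by construction for large $N$. By (5.4) and (5.5), property (c) holds with $\rho\asymp\sqrt{\log N/N}$. This completes both proofs. $\square$

### 5.2 Proof of Proposition 4.3

Fix $t$ and write $\mu=\mu_t$ and $\mu^N=\mu_t^N$. Let $\varrho$ now denote the density of $\mu$. Let $F,F_N$ be the two distribution functions and $Q,Q_N$ the quantile functions. We abbreviate $W_r=W_r(\mu^N,\mu)$.

**Lemma 5.2.** *(i) Over $\mathcal M$, we have $\|W_1\|_2\le CN^{-1/2}$, and $\|W_r^r\|_2\le C_r\varepsilon_N(r)^r$ for $r\in(1,2]$.*

*(ii) Over $\mathcal M_P$, we have $\|W_2^2\|_2\le C\log N/N$, and $\|W_r\|_2\le C_rN^{-1/2}$ for $r\in[1,2)$.*

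Related estimates, including the order $\log N/N$ for log-concave laws, are in [BL].

*Proof.* (i) The first bound follows from $W_1=\int|F_N-F|$, Minkowski's inequality and Lemma 5.1(i).

Let $r>1$ and fix $0<\eta<(r-1)/(4r)$. By Lemma 5.1(i), there is $R=c_\eta\sqrt{\log N}$ such that, for large $N$,

$$\varrho\ge N^{-\eta}\quad\text{on }[-R-1,R+1].\tag{5.6}$$

Consider the event $\sup|F_N-F|\le N^{\eta-1/2}$. On it, $|Q_N-Q|\le2N^{2\eta-1/2}$ wherever $|Q|\le R$. Wherever $Q>R$ we have $Q_N>R-1$, and so $|Q_N-Q|^r\le|Q_N^r-Q^r|$. The left tail is treated in the same way. Hence, on this event,

$$W_r^r\le CN^{r(2\eta-1/2)}+r\int_{|x|\ge R-1}|x|^{r-1}|F_N-F|\,dx.$$

The integral has $L^2$ norm at most $CN^{-1/2}R^{r-q/2}\asymp\varepsilon_N(r)^r$. The first term is of smaller order by the choice of $\eta$.

By the Dvoretzky–Kiefer–Wolfowitz inequality, the complementary event has probability at most $2e^{-2N^{2\eta}}$. Its contribution is negligible, because $q>8$ implies $\|W_r^r\|_4\le C$.

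(ii) Let $m$ be the median of $\mu$, and let $x>m$. Apply Lemma 5.1(iii) to a function with derivative $1_{[m,x]}/\varrho$. This gives Muckenhoupt's bound

$$(1-F(x))\int_m^x\varrho^{-1}\le C,$$

and similarly to the left of $m$.

For $k\ge1$, let $I_k=\{2^{-k-1}<F\wedge(1-F)\le2^{-k}\}$. Then $\mu(I_k)=2^{-k}$ and $\int_{I_k}\varrho^{-1}\le C2^k$. By the Cauchy–Schwarz inequality, $I_k$ has Lebesgue measure at most $C$. It follows that $|x|\le Ck$ on $I_k$ and that $\|\max_i|X_t^i|\|_4\le C\log N$.

If $x$ lies between $Q(u)$ and $Q_N(u)$, then $u$ lies between $F(x)$ and $F_N(x)$, and $|x-Q_N(u)|\le|x-Q_N(F(x))|$. By Fubini's theorem,

$$W_r^r\le r\int|F_N-F|(x)\,|x-Q_N(F(x))|^{r-1}dx.\tag{5.7}$$

The map $Q_N\circ F$ transports $\mu$ optimally to $\mu^N$. Hölder's inequality thus gives the known bound $W_r\le r\|(F_N-F)/\varrho\|_{L^r(\mu)}$ (see [Le]).

Put $J_k=\int_{I_k}(F_N-F)^2/\varrho$, so that $\mathbb EJ_k\le C/N$. For $r<2$ we obtain

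$$\|W_r\|_2\le C\sum_k2^{-k(1/r-1/2)}(\mathbb EJ_k)^{1/2}\le C_rN^{-1/2}.$$

For $r=2$, apply the Cauchy–Schwarz inequality in (5.7) only on the sets $I_k$ with $2^k\le N$. After absorbing the resulting factor $W_2$, we get

$$W_2^2\le4\sum_{2^k\le N}J_k+4\sum_{2^k>N}\big(Ck+\max_i|X_t^i|\big)\int_{I_k}|F_N-F|\,dx.$$

On $I_k$, the binomial fourth moment satisfies $\mathbb E(F_N-F)^4\le C(4^{-k}N^{-2}+2^{-k}N^{-3})$. Each term of the first sum therefore has $L^2$ norm at most $C/N$. The $k$th term of the second has norm at most $CkN^{-1}(N2^{-k})^{1/4}$. Summing proves the claim. $\square$

For $s<2$, the derivative in (2.1) need not be a regular function of the state. The next lemma replaces it by a Lipschitz one.

**Lemma 5.3.** *Let $\Phi\in\mathcal C^{p,s}(K)$, $\mu\in\mathcal P_2$ and $\rho\in(0,1]$. There is $\phi\in C^1(\mathbb R)$ with $\phi(0)=0$, $\|\phi'\|_{L^2(\mu)}\le K$ and $\mathrm{Lip}(\phi')\le C\rho^{s-2}$, such that for all $\nu\in\mathcal P_2$,*

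$$\Big|\Phi(\nu)-\Phi(\mu)-\int\phi\,d(\nu-\mu)\Big|\le C\big(\rho^s+\rho^{s-2}W_2^2(\mu,\nu)\big).$$

*Proof.* For functions on $\mathbb H$, let

$$T_\beta f(\xi)=\inf_\zeta\Big\{f(\xi+\zeta)+\frac{\|\zeta\|_2^2}{2\beta}\Big\},\qquad\check T_\beta f=-T_\beta(-f).$$

We use two published facts.

- If $f$ is bounded and uniformly continuous, then $\check T_\beta T_{2\beta}f$ is Fréchet differentiable with a $C/\beta$-Lipschitz gradient [LL].
- If the lift of a functional has an $M$-Lipschitz Fréchet gradient, then its gradient at a variable $\xi$ with law $\mu$ is $h_\mu(\xi)$, for an $M$-Lipschitz function $h_\mu$ [CD, Propositions 5.25 and 5.36].

We take the symmetric regularisation $\Psi=\check T_\beta T_{2\beta}\check T_\beta\Phi$ of [Be], with $\beta=\rho^{2-s}/(4K)$. These operators preserve order and Lipschitz constants. They also preserve dependence on the law alone, because $T_\beta\Phi(\mu)=\inf_\nu\{\Phi(\nu)+W_2^2(\mu,\nu)/(2\beta)\}$.

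Fix $\xi$. By (2.1) and the inequality $y^s\le\rho^s+\rho^{s-2}y^2$, the function $\zeta\mapsto\Phi(\xi+\zeta)$ lies between the quadratics

$$f_\pm(\zeta)=\Phi(\xi)+\langle D(\xi),\zeta\rangle\pm K\big(\rho^s+\rho^{s-2}\|\zeta\|_2^2\big).$$

Their Hessians are $\pm(2\beta)^{-1}I$, so $T_\beta\check T_\beta f_\pm=\check T_\beta T_\beta f_\pm=f_\pm$. Since $T_{2\beta}=T_\beta T_\beta$, the regularisation leaves both quadratics unchanged. By monotonicity, $|\Psi(\xi)-\Phi(\xi)|\le K\rho^s$.

Let $\phi'=h_\mu$ be the function associated with $\Psi$. It satisfies the stated bounds. Let $\xi,\xi'$ be the quantile functions of $\mu,\nu$. Both $\Psi(\nu)-\Psi(\mu)$ and $\int\phi\,d(\nu-\mu)$ differ from $\langle h_\mu(\xi),\xi'-\xi\rangle$ by at most $C\rho^{s-2}W_2^2(\mu,\nu)$. $\square$

We now prove the proposition. Put $\mathcal E=\|\Phi(\mu^N)-\Phi(\mu)\|_2$. Lipschitz continuity and Lemma 5.3 give the two bounds

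$$\mathcal E\le K\|W_p\|_2,\qquad\mathcal E\le\sqrt{\mathrm{Var}_\mu(\phi)/N}+C\big(\rho^s+\rho^{s-2}\|W_2^2\|_2\big).\tag{5.8}$$

*The class $\mathcal M$.* By Lemma 5.2(i), the first bound is at most $C(N^{-1/2}\vee\varepsilon_N(p))$. In the second, choose $\rho=\varepsilon_N(2)$. Its last term is then at most $C\rho^s$.

The bounds on $\phi'$ imply $|\phi(x)|\le C\rho^{s-2}(1+x^2)$. If $s=2$, this gives $\mathrm{Var}_\mu(\phi)\le C$.

If $s<2$, use (5.6) with $\eta<1-s/2$. For $|x|\le R$, the Cauchy–Schwarz inequality gives $\phi(x)^2\le K^2RN^\eta$. Since $\rho^4\asymp R^{4-q}/N$,

$$\frac1N\int\phi^2d\mu\le CRN^{\eta-1}+C\rho^{2s-4}\frac{R^{4-q}}N\le C\rho^{2s}.$$

In both cases $\mathcal E\le C(N^{-1/2}\vee\varepsilon_N(2)^s)$. The smaller of the two bounds is $Cr_N$.

*The class $\mathcal M_P$.* If $p<2$ or $(p,s)=(2,1)$, the first bound in (5.8) and Lemma 5.2(ii) suffice. If $s>1$, use the second bound with $\rho=N^{-1/(2s)}$. Lemma 5.1(iii) gives $\mathrm{Var}_\mu(\phi)\le C$, and $\rho^{-2}\log N/N$ is bounded. Hence $\mathcal E\le CN^{-1/2}$. $\square$

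### 5.3 Proof of Theorem 4.4

Write $\Delta=\Delta_n$, $\alpha_{ij}=a^2(X^i_{t_j},\mu_{t_j})$ and $A_{ij}=A(X^i_{t_j},\mu_{t_j})$. The vector $\lambda^*=\Lambda^{-1}\Gamma$ and the residual $H=\alpha-\lambda^{*\top}A$ are uniformly bounded. We control three sources of error.

*The empirical measure.* Replace $X_t^i$ in $\mu_t^N$ by an independent copy. The resulting empirical measure is independent of $X_t^i$, and its mean squared $W_2$ distance from $\mu_t^N$ is at most $C/N$. Applying Proposition 4.3 conditionally on $X_t^i$ gives

$$\mathbb E\|\widehat A-A\|_N^2\le Cv_N^2.\tag{5.9}$$

*The Riemann sums.* Let $f$ be a product of two of the functions $a^2,a_1^2,\dots,a_d^2$. Itô's formula with the measure frozen, together with Lemma 5.1(ii), yields

$$|\mathbb Ef(X_t,\mu_t)-\mathbb Ef(X_u,\mu_u)|\le C|\sqrt t-\sqrt u|.$$

The Riemann sum of this expectation therefore has error $O(\Delta)$. The particles are independent, and the residual is orthogonal to $A$ in $L^2(\mu_t(dx)\,dt)$. Consequently

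$$\langle H,A\rangle_N=O_{\mathbb P}(N^{-1/2}+\Delta),\qquad\widehat\Lambda=\Lambda+O_{\mathbb P}(v_N+\Delta).\tag{5.10}$$

Moreover, $\|H\|_N^2$ is an average of $N$ independent, bounded, nonnegative variables with mean $L+O(\Delta)$. Hence

$$\|H\|_N^2=L+O_{\mathbb P}\big(\Delta+\sqrt{(L+\Delta)/N}\big),\qquad\|H\|_N=O_{\mathbb P}(\sqrt{L+\Delta}).\tag{5.11}$$

*The increments.* Let $\tau_j=\sqrt{t_{j+1}}-\sqrt{t_j}$, so that $\Delta\le C\tau_j$ and $\sum_j\tau_j=\sqrt T$. Fix $i$ and $j$. Put $x=X^i_{t_j}$, $w=1+|x|$ and $Z_u=X^i_{t_j+u}-x$ for $u\le\Delta$. Let $\mathbb E_j$ denote conditional expectation given the system up to time $t_j$.

We have $\mathbb E_j|Z_u|^k\le Cw^ku^{k/2}$ for $k\le8$. Itô's formula gives

$$\frac d{du}\mathbb E_jZ_u^k=\mathbb E_j\Big[kZ_u^{k-1}b+\tbinom k2Z_u^{k-2}a^2\Big],$$

with coefficients evaluated at $(x+Z_u,\mu_{t_j+u})$. Expand $b$ around $x$ with remainder $O(|Z_u|)$, and $a^2$ with remainder $O(Z_u^2)$. By Lemma 5.1(ii), $a^2(x,\mu_{t_j+u})=\alpha_{ij}+O(\tau_j)$. Taking $k=1,2,3,4$ in turn, we obtain

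$$\mathbb E_jZ_u=O(wu),\qquad\mathbb E_jZ_u^2=\alpha_{ij}u+O(w^2u\tau_j),$$

$$\mathbb E_jZ_u^3=O(w^3u^2),\qquad\mathbb E_jZ_u^4=3\alpha_{ij}^2u^2+O(w^4u^2\tau_j).$$

Set $\Xi=\frac13Y^2-2\alpha Y+\alpha^2$. Both $Y_{ij}-\alpha_{ij}$ and $\Xi_{ij}$ have conditional mean $O(w^4\tau_j)$, and their second moments are bounded because $q>8$. After conditional centring they are martingale differences in $j$, conditionally independent across $i$. For every bounded adapted array $\Pi$, it follows that

$$|\langle Y-\alpha,\Pi\rangle_N|+|\langle\Xi,1\rangle_N|=O_{\mathbb P}\big(\Delta+\sqrt{\Delta/N}\big)=O_{\mathbb P}(\Delta+N^{-1}).\tag{5.12}$$

*Conclusion.* When $\widehat\Lambda$ is invertible, $\widehat S^N$ is the minimum of the quadratic

$$\ell(\lambda)=\|\alpha-\lambda^\top\widehat A\|_N^2+2\langle Y-\alpha,\alpha-\lambda^\top\widehat A\rangle_N+\langle\Xi,1\rangle_N.$$

By (5.9), (5.11) and (5.12),

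$$\ell(\lambda^*)=L+O_{\mathbb P}(v_N\sqrt L+v_N^2+\Delta).$$

By (5.9), (5.10) and (5.12),

$$\nabla\ell(\lambda^*)=-2\langle Y-\lambda^{*\top}\widehat A,\widehat A\rangle_N=O_{\mathbb P}(v_N+\Delta).$$

The Hessian of $\ell$ is $2\widehat\Lambda$, which dominates $K^{-1}I$ with probability tending to one. Hence $\ell(\lambda^*)-\widehat S^N=O_{\mathbb P}(v_N^2+\Delta^2)$. All estimates are uniform over $\mathcal K$, and the theorem follows. $\square$

### 5.4 Proof of Corollary 4.5

The lower bounds are given by Theorem 4.1. Since $L$ is bounded, Theorem 4.4 gives the upper bound in (i).

For (ii), fix $\epsilon>0$. Choose $C$ such that, for large $N$ and $n$,

$$|\widehat S^N-L|\le C(v_N\sqrt L+v_N^2+\Delta_n)$$

with probability at least $1-\epsilon/2$, uniformly over $\mathcal K$. On this event the test accepts if $L=0$. It rejects if $L\ge C'(v_N^2+\Delta_n)$ with $C'$ large enough. When $\Delta_n=O(v_N^2)$, its risk at a sufficiently large multiple of $v_N$ is therefore at most $\epsilon$. The last assertion follows from the definitions of $r_N$ and $\bar r_N$. $\square$
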